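# A SHORT PROOF OF A DOMINANCE THEOREM FOR SIGN-INVARIANT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ have a sign-invariant distribution about $\boldsymbol\theta\in\mathbb R^p$, $p\ge3$, with exchangeable absolute errors, and let $\|\mathbf X-\boldsymbol\theta\|$ have finite moments of orders $-2$ and $3$. Xu (1997) gave explicit ranges of $a$ and $b$ for which $\{1-b/(a+\|\mathbf X\|^2)\}\mathbf X$ dominates $\mathbf X$ under quadratic loss. We give a short, self-contained proof of this theorem by averaging over the error and its negative. Sharpening one inequality in the proof enlarges the range of $b$ and divides the threshold for $a$ by 16. Among thresholds that depend only on $p$ and the moments of $\|\mathbf X-\boldsymbol\theta\|$, the new one is optimal up to the factor $[(p-1)/(p-2)]^2$.

*AMS subject classifications.* Primary 62C99; secondary 62F10, 62H12.

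*Key words and phrases.* Location vector, shrinkage, sign-invariance, reflection, quadratic loss.

## 1. Introduction

Stein (1956) discovered that a normal observation $\mathbf X$ in dimension $p\ge3$ is an inadmissible estimator of its mean under quadratic loss. James and Stein (1961) and Brown (1966) showed that the phenomenon extends far beyond the normal law. A standard competitor of $\mathbf X$ is

$$
\boldsymbol\delta_{a,b}(\mathbf X)=\Big\{1-\frac{b}{a+\|\mathbf X\|^2}\Big\}\mathbf X, \tag{1.1}
$$

and the problem is to find explicit constants $a$ and $b$ for which it has smaller risk.

Shinozaki (1984) found such constants, in terms of second and fourth moments, for independent, identically distributed symmetric errors. Brandwein and Strawderman (1991) treated spherically symmetric errors. Xu (1997) covered both kinds of error by a theorem on sign-invariant distributions that needs no fourth moment.

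Xu's proof, the only one known to us, begins with Berman's (1965) representation of a sign-invariant vector and expands a reciprocal to second order. The remainder is bounded by separating two cases and minimizing a rational function over $\|\boldsymbol\theta\|$. A covariance inequality and an inequality of Wijsman (1985) for ratios of integrals complete the argument.

In this paper we average over the two reflected observations $\boldsymbol\theta\pm(\mathbf X-\boldsymbol\theta)$. The average is computed exactly, and its one troublesome term has the product of the two denominators beneath it. The larger denominator cancels $\|\boldsymbol\theta\|^2$, and the smaller is handled by $a+x^2\ge2\sqrt a\,x$. What remains is bounded below by a random variable of mean zero. The proof has no expansion, case distinction or minimization, and it quotes no outside result.

Some of the ingredients come from earlier work. We keep Xu's first reduction of the risk difference, and we reach the same intermediate bound as his (6.2). Brown and Zhao (2012) average the loss over two equally likely points, reflections of each other along the direction of $\boldsymbol\theta$, in a heuristic explanation of the normal case. Our last step is the classical single-crossing argument behind Chebyshev's covariance inequality. Xu uses an argument of that kind for his Theorem 3.

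Section 2 states Xu's theorem. Section 3 gives the wider ranges and a limit to further improvement. Section 4 contains a brief discussion, and Section 5 contains the proofs.

## 2. Main results

Throughout, $p\ge3$, $\mathbf Z=\mathbf X-\boldsymbol\theta$ and $W=\|\mathbf Z\|$. The risk of an estimator $\boldsymbol\delta$ is $R(\boldsymbol\delta,\boldsymbol\theta)=E\|\boldsymbol\delta-\boldsymbol\theta\|^2$. We put $\mu_i=EW^i$ and $S=\mu_3/\mu_2$.

**Definition 1** [Xu (1997)]. We write $\mathbf X\sim\mathrm{SIE}_p(\boldsymbol\theta)$ if the law of $\mathbf Z$ is preserved by all changes of sign of its coordinates, $(|Z_1|,\dots,|Z_p|)$ is exchangeable, and $P(Z_i=0)=0$ for all $i$.

Changes of sign and permutations do not alter $W$. Sign-invariance therefore gives $E(Z_iZ_j\mid W)=0$ for $i\ne j$, and exchangeability gives $E(Z_i^2\mid W)=W^2/p$. Hence $\mathbf X\sim\mathrm{SIE}_p(\boldsymbol\theta)$ implies

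$$
\mathbf Z\overset d=-\mathbf Z\qquad\text{and}\qquad E[(\mathbf u'\mathbf Z)^2\mid W]=W^2/p\quad\text{for every unit vector }\mathbf u. \tag{2.1}
$$

**Theorem 1** [Xu (1997), Theorem 1]. *Let $\mathbf X\sim\mathrm{SIE}_p(\boldsymbol\theta)$, with $\mu_{-2}$ and $\mu_3$ finite. If*

$$
a\ge\Big[\frac{2S}{p-2}\Big]^2,\qquad 0<b\le b^*(a,p)=\frac{2[(p-2)a-2S\sqrt a\,]}{4+pa\mu_{-2}}, \tag{2.2}
$$

*then $R(\boldsymbol\delta_{a,b},\boldsymbol\theta)<R(\mathbf X,\boldsymbol\theta)$ for every $\boldsymbol\theta$.*

**Remark 1.** Finiteness of the two moments is implicit in Xu's statement, since otherwise no pair $(a,b)$ satisfies (2.2). The proof uses Definition 1 only through (2.1), so (2.1) may replace it in the hypothesis.

## 3. Extensions to wider ranges of $a$ and $b$

The proof of Theorem 1 rests on an exact identity. Estimating one term of that identity more carefully gives the next result.

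**Theorem 2.** *Let $\mathbf X\sim\mathrm{SIE}_p(\boldsymbol\theta)$, or more generally let (2.1) hold, with $\mu_{-2}$ and $\mu_3$ finite. If*

$$
a>\Big[\frac{S}{2(p-2)}\Big]^2,\qquad 0<b\le b^{**}(a,p)=\frac{2(p-2)a-S\sqrt a}{1+pa\mu_{-2}}, \tag{3.1}
$$

*then $R(\boldsymbol\delta_{a,b},\boldsymbol\theta)<R(\mathbf X,\boldsymbol\theta)$ for every $\boldsymbol\theta$.*

The region (3.1) contains (2.2). The following theorem shows that its threshold for $a$ cannot be lowered much.

**Theorem 3.** *Let $w>0$ and $0<a\le[w/(2(p-1))]^2$. There are a point $\boldsymbol\theta$ and a vector $\mathbf X\sim\mathrm{SIE}_p(\boldsymbol\theta)$ with $W\equiv w$, and hence $S=w$, such that $R(\boldsymbol\delta_{a,b},\boldsymbol\theta)>R(\mathbf X,\boldsymbol\theta)$ for every $b>0$.*

**Example 1.** Let $\mathbf Z$ be uniform in the unit ball, as in Xu's first example. Then $\mu_{-2}=p/(p-2)$ and $S=(p+2)/(p+3)$. Table 1 compares the two bounds. For $p=3$ and $a=1$, only Theorem 2 applies.

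TABLE 1. *Upper bounds for $b$ when $a=1$*

| $p$ | 3 | 4 | 6 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|
| $b^*(1,p)$ | none | 0.048 | 0.342 | 0.746 | 1.227 | 1.642 |
| $b^{**}(1,p)$ | 0.117 | 0.349 | 0.711 | 1.117 | 1.509 | 1.790 |

## 4. Discussion

Theorem 3 concerns the class $\mathrm{SIE}_p(\boldsymbol\theta)$ as a whole. Particular distributions, such as the normal, allow larger ranges, and we make no claim that $b^{**}$ is optimal. Xu (1997) also considers concave losses, more general shrinkage factors and an unknown scale. Those extensions are not treated here.

## 5. Proofs

**Proof of Theorem 1.** Put $K(w)=4(1+w/\sqrt a+b/a)$. The condition $b\le b^*(a,p)$ rearranges to

$$
b\mu_{-2}+K(S)/p\le2. \tag{5.1}
$$

Write $\boldsymbol\theta=t\mathbf u$ with $t\ge0$ and $\|\mathbf u\|=1$. Let $V=\mathbf u'\mathbf Z$ and $\beta=\beta(W)=a+t^2+W^2$. For the reflected points $\mathbf X_\pm=\boldsymbol\theta\pm\mathbf Z$, define

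$$
D_\pm=a+\|\mathbf X_\pm\|^2=\beta\pm2tV,\qquad
Q_\pm=\frac{\pm2\mathbf Z'\mathbf X_\pm-b}{D_\pm}=1-\frac{M}{D_\pm},
$$

where $M=\beta-2W^2+b$ is the same for both signs. Since $D_\pm\ge2\sqrt a\,\|\mathbf X_\pm\|$ and $D_\pm\ge a$, we have $|Q_\pm|\le W/\sqrt a+b/a$. Since $\|\mathbf X\|^2<D_+$,

$$
\|\mathbf X-\boldsymbol\theta\|^2-\|\boldsymbol\delta_{a,b}-\boldsymbol\theta\|^2
=\frac{2b\,\mathbf Z'\mathbf X}{D_+}-\frac{b^2\|\mathbf X\|^2}{D_+^2}>bQ_+. \tag{5.2}
$$

By (2.1), $Q_+$ and $Q_-$ have the same law. So it is enough to show that $Q=(Q_++Q_-)/2$ has nonnegative mean.

We have $Q=1-M\beta/(D_+D_-)$ and $\beta^2=D_+D_-+4t^2V^2$, whence

$$
\beta Q=2W^2-b-V^2\,\frac{4t^2M}{D_+D_-}. \tag{5.3}
$$

The larger of $D_\pm$ exceeds $t^2$, and both ratios $M/D_\pm=1-Q_\pm$ are at most $K(W)/4$. Therefore

$$
\frac{4t^2M}{D_+D_-}\le K(W). \tag{5.4}
$$

Using $E(V^2\mid W)=W^2/p$ and then (5.1), we obtain

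$$
E(Q\mid W)\ge\frac{2W^2-b-W^2K(W)/p}{\beta}
\ge b\,[\mu_{-2}-W^{-2}]\,\frac{W^2}{\beta(W)}+[K(S)-K(W)]\,\frac{W^2}{p\,\beta(W)}.
$$

The first bracket has the sign of $W-w_0$, where $w_0=\mu_{-2}^{-1/2}$, and $w^2/\beta(w)$ is increasing. The second bracket has the sign of $S-W$, and $1/\beta(w)$ is decreasing. Replacing these two monotone factors by their values at $w_0$ and $S$, respectively, can only lower the bound:

$$
E(Q\mid W)\ge b\,[\mu_{-2}-W^{-2}]\,\frac{w_0^2}{\beta(w_0)}+[K(S)-K(W)]\,\frac{W^2}{p\,\beta(S)}.
$$

Both terms have mean zero, because $EW^{-2}=\mu_{-2}$, $K$ is affine and $E[(S-W)W^2]=0$. Thus $EQ\ge0$. □

**Proof of Theorem 2.** Keep the preceding notation, but take $K(w)=4+w/\sqrt a+b/a$. This function is again affine and increasing, and (5.1) now says that $b\le b^{**}(a,p)$. So only (5.4) needs a new proof.

Put $N=a+t^2-W^2$, so that $M=N+b$. Since $V^2\le W^2$,

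$$
D_+D_-\ge G:=\beta^2-4t^2W^2=N^2+4aW^2=(N-2a)^2+4at^2.
$$

These forms of $G$ give $4\sqrt a\,WN\le G$ and $4at^2\le G$. Because $-N\le W^2$, they also give $N(N-a)\le N^2+aW^2\le G$. Substituting $t^2=N-a+W^2$ in $4t^2N$, we find

$$
4t^2M=4N(N-a)+4W^2N+4bt^2\le\Big(4+\frac W{\sqrt a}+\frac ba\Big)G\le K(W)D_+D_-.
$$

This is (5.4). □

**Proof of Theorem 3.** By the equality in (5.2), it suffices to arrange that $E[2\mathbf Z'\mathbf X/D_+]<0$. For symmetric $\mathbf Z$, this expectation is the value of $EQ$ at $b=0$, where the identity (5.3) remains valid.

Let $\mathbf e_1,\dots,\mathbf e_p$ be the coordinate vectors, and first let $\mathbf Z$ be uniform on the $2p$ points $\pm w\mathbf e_i$. Take $\boldsymbol\theta=t\mathbf e_1$ with $t^2=(p-1)(w^2-a)/(p-2)$. In the notation of the previous proof, $N=(w^2-a)/(p-2)$ and $t^2=(p-1)N$. With probability $1/p$ we have $V^2=w^2$ and $D_+D_-=G=N^2+4aw^2$. Otherwise $V=0$. Hence (5.3), with $b=0$, gives

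$$
\beta\,EQ=2w^2-\frac{4w^2t^2N}{pG}=\frac{2w^2}{pG}\Big[4paw^2-\frac{(w^2-a)^2}{p-2}\Big].
$$

This is negative, because $w^2\ge4(p-1)^2a$ implies

$$
(w^2-a)^2>w^2(w^2-2a)\ge[4p(p-2)+2]\,aw^2.
$$

It remains to remove the zero coordinates, which Definition 1 forbids. Let $\mathbf Z$ be a uniformly random signed permutation of a fixed vector $\mathbf z$ of length $w$. Then $E[2\mathbf Z'\mathbf X/D_+]$ is continuous in $\mathbf z$ and negative at $\mathbf z=w\mathbf e_1$. It is therefore negative at some nearby $\mathbf z$ of length $w$ with no zero coordinate, and for that choice $\mathbf X\sim\mathrm{SIE}_p(\boldsymbol\theta)$. □
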